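\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bth}{\boldsymbol\theta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Non-multiplicativity of Hold Discretisation under the Nyquist Condition and the Consistency of the Closed-loop SRIVC Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bias of the closed-loop SRIVC (CLSRIVC) estimator comes from the difference between the hold equivalent of a product and the product of the hold equivalents. We determine when this difference vanishes under the Nyquist condition. Let $H$ be a real, proper, scalar transfer function of order $\ell\ge1$ with poles in the strip $|\Im s|<\pi/h$, and let $H_\dd$ be its zero-order or first-order hold equivalent with period $h$. We prove that $H(s)-H_\dd(e^{sh})$ has at most $\ell-1$ zeros in the strip, apart from those forced at the origin. It follows that $(H_1H_2)_\dd\ne(H_1)_\dd(H_2)_\dd$ for every pair of such systems. For a stable loop with plant and closed-loop poles in the strip, and a model of the correct order, the true plant solves the asymptotic CLSRIVC equation for every reference if and only if the map from the reference to the plant input is a static gain. Otherwise it fails to do so for an open and dense set of reference spectra. The product and closed-loop results are false in every wider strip.
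\end{abstract}

\section{Problem Formulation}

Consider a scalar plant $G^*(p)=B^*(p)/A^*(p)$ in feedback with a continuous-time controller $C(p)=F(p)/L(p)$,
\begin{equation*}
y(t)=G^*(p)u(t)+v(t),\qquad u(t)=r_1(t)+C(p)\big(r_2(t)-y(t)\big).
\end{equation*}
One of the two references, denoted by $r$, is in use and the other is zero. It is produced from its samples at $t_k=kh$ by a zero-order hold (ZOH) or by a first-order hold (FOH), i.e.\ linear interpolation. The noise $v$ also enters through a hold. The noise-free plant input is $U(p)r(t)$, where
\begin{equation}\label{eq:U}
U=\frac{1}{1+G^*C}\quad\text{if } r=r_1,\qquad U=\frac{C}{1+G^*C}\quad\text{if } r=r_2.
\end{equation}
We write $H_\dd$ for the hold equivalent of a transfer function $H$ and $q$ for the forward shift. Unless stated otherwise, every filter is discretised with the hold of the reference.

The model is $G_{\bth}=B/A$, with $A(p)=a_1p^n+\dots+a_np+1$, $B(p)=b_0p^m+\dots+b_m$ and $\bth=[a_1\ \dots\ a_n\ b_0\ \dots\ b_m]^\top$. The CLSRIVC iteration studied in~\cite{Pan2021} is
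\begin{equation*}
\bth_{j+1}=\Big[\sum_{k=1}^N\hat{\boldsymbol\varphi}_f(t_k,\bth_j)\boldsymbol\varphi_f^\top(t_k,\bth_j)\Big]^{-1}\sum_{k=1}^N\hat{\boldsymbol\varphi}_f(t_k,\bth_j)y_f(t_k,\bth_j).
\end{equation*}
Here $y_f=(1/A)_\dd\, y$, and $\boldsymbol\varphi_f$ has the entries $-(p^l/A)_\dd\, y$ for $l=n,\dots,1$, followed by $(p^l/A)_\dd\, u$ for $l=m,\dots,0$. Let $U_{\bth}$ be~\eqref{eq:U} with $G_{\bth}$ in place of $G^*$, and put $V_{\bth}=U_{\bth}/A^2$. The instrument is
\begin{equation}\label{eq:instrument}
\hat{\boldsymbol\varphi}_f(t_k,\bth)=\mathbf S(-B,A)\big[(p^{n+m}V_{\bth})_\dd(q)\ \ \dots\ \ (V_{\bth})_\dd(q)\big]^\top r(t_k),
\end{equation}
where the Sylvester matrix $\mathbf S(-B,A)$ is non-singular for coprime $A$ and $B$.

As in~\cite{Pan2021}, we study the limit $N\to\infty$, in which sample averages are replaced by expectations. A converging point of the iteration then solves
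\begin{equation}\label{eq:limit}
\boldsymbol\Psi(\bth):=\mathbb E\Big\{\hat{\boldsymbol\varphi}_f(t_k,\bth)\big(y(t_k)-(G_{\bth})_\dd(q)u(t_k)\big)\Big\}=\mathbf 0 .
\end{equation}
If $\boldsymbol\Psi(\bth^*)\neq\mathbf0$, then by continuity~\eqref{eq:limit} has no solution near the true parameter $\bth^*$, and the estimator is inconsistent. At $\bth^*$, the noise-free part of the residual in~\eqref{eq:limit} is the interpolation error
\begin{equation}\label{eq:E}
\varepsilon_u(t_k)=E(q)r(t_k),\qquad E=(G^*U)_\dd-G^*_\dd\,U_\dd .
\end{equation}

The argument for generic inconsistency in~\cite{Pan2021} takes $\varepsilon_u\ne0$ as given. The same step appears in the discussion after Remark~4 of~\cite{Pan2020}, for inputs that cannot be interpolated exactly, such as the input of the second block of a cascade. The later analysis in~\cite{Gonzalez2024} also concludes that the estimator is not generically consistent under continuous-time control. Likewise, textbooks such as~\cite{Franklin} point out that a sampler between two blocks changes their sampled response in general.

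We ask whether there are exceptions. Can the plant input differ from its reconstruction in a way that never shows in the sampled output? For two systems of the same order with distinct poles, the identity $E=0$ can be achieved by a choice of numerators as soon as a single determinant in the poles vanishes. One should therefore expect exceptions, and Proposition~\ref{prop:sharp} exhibits some. We prove that none satisfies the Nyquist condition, whatever the orders, the gains and the pole-zero cancellations. This is Theorem~\ref{thm:product}, which rests on the zero count in Theorem~\ref{thm:zeros}. We are not aware of an earlier version of either statement. Theorem~\ref{thm:clsrivc} applies them to the estimator.

\section{Theoretical Analysis}

The assumptions below are those of~\cite{Pan2021} at the true parameter, with the non-degeneracy conditions made explicit. Theorems~\ref{thm:zeros} and~\ref{thm:product} do not use them.

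\begin{assumption}\label{A1}
$G^*$ and $C$ are proper and asymptotically stable, $A^*$ and $B^*$ are coprime, $\deg A^*\geq1$ and $U\neq0$. Moreover, $1+G^*(\infty)C(\infty)\ne0$, and all zeros of $Q^*:=A^*L+B^*F$ lie in the open left half-plane.
\end{assumption}

\begin{assumption}\label{A2}
The sequences $r(t_k)$ and $v(t_k)$ are stationary with finite variance and independent of each other, and $v(t_k)$ has zero mean.
\end{assumption}

\begin{assumption}\label{A3}
The spectral measure $F_r$ of $r(t_k)$ has at least $n+\deg Q^*+1$ points of support on the unit circle.
\end{assumption}

\begin{assumption}\label{A4}
The model orders are $n=\deg A^*$ and $m=\deg B^*$.
\end{assumption}

\begin{assumption}\label{A5}
The zeros of $A^*Q^*$ lie in the Nyquist strip $\Pi:=\{s:|\Im s|<\pi/h\}$.
\end{assumption}

We call a transfer function \emph{admissible} if it is real, rational and proper, and all its poles lie in $\Pi$. It need not be stable. Zeros and poles are counted with multiplicity, and time is scaled so that $h=1$. Put
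\begin{equation*}
\nu=1,\quad \eta(s)=\frac{1-e^{-s}}{s}\quad\text{(ZOH)},\qquad\quad \nu=2,\quad\eta(s)=\frac{e^s-2+e^{-s}}{s^2}\quad\text{(FOH)}.
\end{equation*}
For a strictly proper rational $\phi$ with inverse Laplace transform $f$, let $\Z[\phi](z)=\sum_{k\ge0}f(k^+)z^{-k}$. Then $H_\dd(e^s)=s^\nu\eta(s)\Z[H/s^\nu](e^s)$. If the poles of $\phi$ lie in $\Pi$, the residue theorem gives
\begin{equation}\label{eq:alias}
\Z[\phi](e^s)-\phi(s)=\frac1{2\pi\ii}\oint\Big(\frac{1}{1-e^{\sigma-s}}-\frac1{s-\sigma}\Big)\phi(\sigma)\,d\sigma,
\end{equation}
where the contour lies in $\Pi$ and encloses these poles. The bracket is analytic for $|\Im(s-\sigma)|<2\pi$, so~\eqref{eq:alias} is analytic in $\Pi$. Denote it by $\alpha_H(s)$ when $\phi=H/s^\nu$, and let $\rho=(1-\eta)/s^\nu$. We obtain
\begin{equation}\label{eq:D}
H_\dd(e^s)=\eta\,(H+s^\nu\alpha_H),\qquad D_H(s):=\frac{H(s)-H_\dd(e^s)}{s^\nu}=\rho H-\eta\,\alpha_H .
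\end{equation}

The entire functions $\eta$ and $\rho$ have no zeros in $\Pi$. This is clear for $\eta$. For the ZOH, $\rho(s)=\int_0^1(1-t)e^{-st}dt$ is positive on the real axis and non-real elsewhere in $\Pi$. For the FOH, $\rho(0)=-1/12$, and a zero $s=2(x+\ii\omega)\neq0$ would satisfy $\sinh(s/2)=\pm s/2$. This forces $x\omega\ne0$ and then $\tanh(x)/x=\tan(\omega)/\omega$, which is impossible for $|\omega|<\pi/2$. Hence $D_H$ has in $\Pi$ exactly the poles of $H$.

The map $H\mapsto D_H$ is linear, annihilates constants and extends to complex coefficients. Define $\kappa(\lambda,\mu):=D_{1/(s-\lambda)}(\mu)$. By~\eqref{eq:alias} and~\eqref{eq:D},
\begin{equation}\label{eq:cauchy}
\frac{\kappa(\lambda,\mu)}{\rho(\mu)}=\frac1{\mu-\lambda}+a(\lambda,\mu),\qquad\text{with $a$ analytic on }\Pi\times\Pi .
\end{equation}
There is also a time-domain formula. Let $f$ be the inverse transform of $1/(s^\nu(s-\lambda))$, so that $f^{(\nu)}(t)=e^{\lambda t}$. Then $\kappa(\lambda,\cdot)$ is the Laplace transform of $f$ minus its hold reconstruction. At time $j+t'$, with $j\geq0$ an integer and $0\le t'<1$, this difference equals $(-1)^{\nu-1}\int_0^1K(t,t')e^{\lambda(j+t)}dt$, where
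\begin{equation*}
K(t,t')=\mathbf 1\{t\le t'\}\quad\text{(ZOH)},\qquad K(t,t')=\min(t,t')\big(1-\max(t,t')\big)\quad\text{(FOH)}.
\end{equation*}
Summing over $j$ for large $\Re\mu$ and continuing analytically gives
\begin{equation}\label{eq:kernel}
\kappa(\lambda,\mu)=\frac{(-1)^{\nu-1}}{1-e^{\lambda-\mu}}\int_0^1\!\!\int_0^1K(t,t')e^{\lambda t-\mu t'}\,dt\,dt' .
\end{equation}

We will show that $\kappa$, like the Cauchy kernel, generates non-singular matrices. A matrix is totally nonnegative (TN) if all its minors are nonnegative. For a real vector $\mathbf x\neq\mathbf0$, let $S^-(\mathbf x)$ and $S^+(\mathbf x)$ be the least and the greatest number of sign changes obtainable by giving signs to its zero entries. Set $S^-(\mathbf0)=-1$ and $\boldsymbol\Sigma=\operatorname{diag}(1,-1,1,\dots)$. We use three standard facts. The first two can be found in~\cite{Pinkus}. The third is due to Schwarz~\cite{Schwarz}; see also~\cite{Margaliot}.
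\begin{itemize}
\item[(T1)] Products of TN matrices are TN, as are Vandermonde matrices with increasing positive nodes. If $\mathbf T$ is non-singular and TN, then $\boldsymbol\Sigma\mathbf T^{-1}\boldsymbol\Sigma$ is TN. Moreover, $\mathbf T=\mathbf{LDR}$ uniquely, with $\mathbf D$ positive diagonal and $\mathbf L$, $\mathbf R$ unit lower and upper triangular TN matrices.
\item[(T2)] $S^-(\mathbf{Tx})\le S^-(\mathbf x)$ if $\mathbf T$ is TN. For $\mathbf x\ne\mathbf 0$, $S^-(\mathbf x)+S^+(\boldsymbol\Sigma\mathbf x)=\dim\mathbf x-1$.
\item[(T3)] Let $\boldsymbol\chi\neq\mathbf0$ solve $\boldsymbol\chi'=\mathbf J(x)\boldsymbol\chi$, where $\mathbf J$ is continuous and tridiagonal with positive sub- and superdiagonal. Then $S^+(\boldsymbol\chi(x_2))\le S^-(\boldsymbol\chi(x_1))$ for $x_1<x_2$.
\end{itemize}
The next proof uses biorthogonal polynomials of a totally positive kernel, as studied in~\cite{Bertola}. Their tridiagonal evolution is familiar from the two-dimensional Toda lattice~\cite{Adler}.

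\begin{lemma}\label{lem:real}
If $\lambda_1,\dots,\lambda_\ell,\mu_1,\dots,\mu_\ell$ are $2\ell$ distinct real numbers, then the matrix $[\kappa(\lambda_i,\mu_j)]$ is non-singular.
\end{lemma}

\begin{proof}
Suppose that $f(x)=(-1)^{\nu-1}\sum_ic_i\kappa(\lambda_i,x)$ vanishes at every $\mu_j$ for some real $\mathbf c\ne\mathbf0$. Since $f$ has a pole, its zeros are isolated. By~\eqref{eq:kernel}, $\kappa(\lambda_1,\cdot)$ has no real zero. Replace $c_1$ by $c_1\pm\epsilon$ with $\epsilon$ small. A zero of odd order yields a sign change for both choices of sign, and a zero of even order yields two for one of the choices. Hence we may assume that $f$ takes opposite signs at the ends of each of $\ell$ disjoint closed intervals $I_1,\dots,I_\ell$, none of which contains a $\lambda_i$.

\emph{Discretisation.} Let $M$ be a positive integer and $P=M^2\ge\ell$. Let $\tau_1<\dots<\tau_{2P}$ be the nodes $(j+\frac12)/M$, $-P\le j<P$. Define $\mathbf K_{kk'}=M^{-2}K(\tau_k-j,\tau_{k'}-j)$ if both nodes lie in the same interval $(j,j+1)$ with $j$ an integer, and $\mathbf K_{kk'}=0$ otherwise.

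The matrix $\mathbf K$ is block diagonal, non-singular and TN. Indeed, for the ZOH each block is a multiple of the upper triangular matrix of ones, $\mathbf T_1$, which is TN. For the FOH, $K(t,t')=(1-t)(1-t')\min(w(t),w(t'))$ with $w(t)=t/(1-t)$ increasing. A matrix $[\min(w_k,w_{k'})]$ with $0=w_0<w_1<\cdots$ equals $\mathbf T_1^\top\operatorname{diag}(w_k-w_{k-1})\mathbf T_1$.

Write $\mathbf K^\top[e^{\lambda\tau_k}]_k=\mathbf b_-(\lambda)+\mathbf b_+(\lambda)$, where the two vectors are supported on the negative and on the positive nodes, respectively. Put
\begin{equation*}
\boldsymbol\xi(x)=\sum_{\lambda_i<x}c_i\mathbf b_+(\lambda_i)-\sum_{\lambda_i>x}c_i\mathbf b_-(\lambda_i),\qquad f_M(x)=\sum_k\xi_k(x)e^{-x\tau_k}.
\end{equation*}
The factor $1/(1-e^{\lambda-x})$ equals $\sum_{j\ge0}e^{j(\lambda-x)}$ for $\lambda<x$ and $-\sum_{j<0}e^{j(\lambda-x)}$ for $\lambda>x$. Thus $f_M$ arises from~\eqref{eq:kernel} by truncating these series and replacing the integral by a Riemann sum. It follows that $f_M(x)\to f(x)$ for real $x\notin\{\lambda_i\}$. Fix $M$ so large that $f_M$ takes opposite signs at the ends of every $I_j$.

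\emph{Change of coordinates.} Let $\mathbf X(x)$ have the entries $e^{x\tau_k}\prod_{l=1}^{j}(\tau_k-\tau_l)$, with rows $k=1,\dots,2P$ and columns $j=0,\dots,2P-1$. The matrix $\mathbf X(0)$ is the factor $\mathbf{LD}$ of the Vandermonde matrix of the nodes, shifted so as to be positive. Hence $\mathbf X(x)$ and $\mathbf Y(x):=\mathbf X(-x)$ are non-singular and TN. By (T1), $\mathbf X^\top\mathbf K\mathbf Y=\mathbf L(x)\mathbf D(x)\mathbf R(x)$, and the factors are smooth in $x$. With $\tilde{\mathbf X}=\mathbf X\mathbf L^{-\top}$ and $\tilde{\mathbf Y}=\mathbf Y\mathbf R^{-1}$,
\begin{equation}\label{eq:biorth}
\tilde{\mathbf X}^\top\mathbf K\tilde{\mathbf Y}=\mathbf D=\operatorname{diag}(d_0,\dots,d_{2P-1}),\qquad d_j>0.
\end{equation}
The $j$-th columns of $\tilde{\mathbf X}$ and $\tilde{\mathbf Y}$ contain the values of $p_j(\tau)e^{x\tau}$ and $q_j(\tau)e^{-x\tau}$ at the nodes, where $p_j$ and $q_j$ are monic polynomials of degree $j$ that depend on $x$. By uniqueness of the factorisation, they are the only such polynomials that make the left side of~\eqref{eq:biorth} diagonal.

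Differentiation in $x$ raises these degrees by one. Therefore $\tilde{\mathbf X}'=\tilde{\mathbf X}\mathbf B$ and $\tilde{\mathbf Y}'=\tilde{\mathbf Y}\mathbf A$, where $\mathbf B$ and $\mathbf A$ are upper Hessenberg with subdiagonal entries $1$ and $-1$, respectively. Differentiating~\eqref{eq:biorth} gives $\mathbf B^\top\mathbf D+\mathbf{DA}=\mathbf D'$. Thus $\mathbf A$ is tridiagonal, with $\mathbf A_{j,j+1}=-d_{j+1}/d_j<0$.

Now let $\boldsymbol\chi=\boldsymbol\Sigma\tilde{\mathbf Y}^\top\boldsymbol\xi$. Its first entry is $f_M$. Away from the $\lambda_i$ the vector $\boldsymbol\xi$ is locally constant, so $\boldsymbol\chi'=\boldsymbol\Sigma\mathbf A^\top\boldsymbol\Sigma\boldsymbol\chi$ and (T3) applies. At $\lambda_i$ the jump of $\boldsymbol\xi$ is $c_i\mathbf K^\top$ times the first column of $\tilde{\mathbf X}(\lambda_i)$. By~\eqref{eq:biorth}, only the first entry of $\boldsymbol\chi$ jumps.

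Consequently, $S^-(\boldsymbol\chi)$ increases by at most one at each $\lambda_i$ and is non-increasing elsewhere. At a zero of $f_M$ inside $I_j$, the vector $\boldsymbol\chi$ is non-zero with first entry zero, so $S^-(\boldsymbol\chi)<S^+(\boldsymbol\chi)$ there. By (T3), $S^-(\boldsymbol\chi)$ drops by at least one across each $I_j$. For $x_-$ to the left and $x_+$ to the right of all the $\lambda_i$ and $I_j$, we obtain
\begin{equation}\label{eq:count}
S^-(\boldsymbol\chi(x_+))\le S^-(\boldsymbol\chi(x_-)).
\end{equation}

\emph{The two ends.} At $x_-$ the vector $\boldsymbol\xi$ is supported on the first $P$ nodes, so only the first $P$ entries of $\mathbf Y^\top\boldsymbol\xi$ can be non-zero. Since $\boldsymbol\chi=(\boldsymbol\Sigma\mathbf R^{-\top}\boldsymbol\Sigma)\boldsymbol\Sigma\mathbf Y^\top\boldsymbol\xi$, (T1) and (T2) give $S^-(\boldsymbol\chi(x_-))\le P-1$.

For $x\geq x_+$ the vector $\boldsymbol\xi$ is supported on the last $P$ nodes. It is non-zero, because the blocks of $\mathbf K$ are non-singular and $\sum_ic_ie^{\lambda_i\tau}$ has fewer than $P$ real zeros. Change the signs of $x$ and of the nodes, and reverse the order of the nodes. This keeps $\mathbf K$ TN and, by uniqueness, replaces $q_j(\tau)$ by $(-1)^jq_j(-\tau)$. It therefore replaces $\boldsymbol\chi$ by $\boldsymbol\Sigma\boldsymbol\chi$, and the preceding argument gives $S^-(\boldsymbol\Sigma\boldsymbol\chi(x))\le P-1$. By (T2), $S^+(\boldsymbol\chi(x))\ge P$ for all $x\ge x_+$. By (T3), $S^-(\boldsymbol\chi(x_+))\ge P$, which contradicts~\eqref{eq:count}.
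\end{proof}

Because Lemma~\ref{lem:real} holds for every $\ell$, it also controls complex points. To see this, we express the determinant through the rational function with poles $\lambda_i$ and zeros $\mu_j$, in the manner of the tau functions in~\cite{SegalWilson}.

\begin{lemma}\label{lem:complex}
Let $\lambda_1,\dots,\lambda_\ell,\mu_1,\dots,\mu_\ell$ be $2\ell$ distinct points of $\Pi$, with $\{\lambda_i\}$ and $\{\mu_j\}$ each closed under conjugation. Then $[\kappa(\lambda_i,\mu_j)]$ is non-singular.
\end{lemma}

\begin{proof}
Choose an open rectangle $\Omega$, symmetric about the real axis, that contains the points and whose closure lies in $\Pi$. Let $\Gamma\subset\Pi$ be the boundary of a slightly larger rectangle. Let $\mathcal B$ be the set of real rational functions $b$ with $b(\infty)=1$ and with all zeros and poles in $\Omega$. For $b\in\mathcal B$ and $a$ as in~\eqref{eq:cauchy}, define
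\begin{equation*}
T_b(w,s')=\frac1{(2\pi\ii)^2}\oint_\Gamma a(s,w)\,\frac{b(s)/b(s')-1}{s-s'}\,ds,\qquad w,s'\in\Gamma.
\end{equation*}
Let $\mathcal T(b)=\det(I+T_b)$ be the Fredholm determinant of the integral operator on $\Gamma$ with this continuous kernel. Uniform convergence in $\mathcal B$ outside $\Omega$ implies uniform convergence of the kernels. By Fredholm's series and Hadamard's inequality, $\mathcal T$ is continuous with respect to this convergence.

Suppose that $b=\prod_i(s-\mu_i)/(s-\lambda_i)$ with distinct points, and let $\mathbf C=[1/(\mu_j-\lambda_i)]_{ij}$. Expanding in partial fractions in both variables gives
\begin{equation*}
\frac{b(s)/b(s')-1}{s-s'}=\sum_{i,j}\frac{(\mathbf C^{-1})_{ji}}{(s-\lambda_i)(s'-\mu_j)},
\end{equation*}
where the coefficients are identified by setting $s=\mu_1,\dots,\mu_\ell$. Thus $T_b$ has finite rank, and Cauchy's formula yields
\begin{equation}\label{eq:tau}
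\mathcal T(b)=\det\big(\mathbf I+\mathbf C^{-1}[a(\lambda_i,\mu_j)]\big)=\frac{\det[\kappa(\lambda_i,\mu_j)]}{\det\mathbf C\;\prod_j\rho(\mu_j)} .
\end{equation}

If the points are real and distinct, then $\mathcal T(b)>0$. This follows by induction on $\ell$ from $\mathcal T(1)=1$. Some $\mu_j$ and $\lambda_i$ are neighbours on the real line, and we slide this $\mu_j$ towards $\lambda_i$. By Lemma~\ref{lem:real}, $\mathcal T$ stays real and non-zero. In the limit the two factors cancel, so $\mathcal T$ tends to a positive number.

Such functions are dense in $\mathcal B$. For $b\in\mathcal B$, the branch of $\log b$ vanishing at infinity is analytic on a neighbourhood of the complement of $\Omega$ in the Riemann sphere. Fix a real $x_0\in\Omega$. By Runge's theorem, $\log b$ is a uniform limit on that complement of polynomials in $1/(s-x_0)$, which may be taken real and without constant term. Replacing derivatives with respect to $x_0$ by finite differences, we approximate $\log b$ by sums of terms $c/(s-x)$ with real $c$ and real $x\in\Omega$. Finally, $e^{c/(s-x)}$ is the limit of $\big((s-x+c/J)/(s-x)\big)^J$ as $J\to\infty$, and repeated points can be moved apart. Hence
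\begin{equation}\label{eq:nonneg}
\mathcal T(b)\ge0\qquad\text{for all }b\in\mathcal B .
\end{equation}

Now suppose that $\mathbf M=[\kappa(\lambda_i,\mu_j)]$ is singular, with $\mathbf c^\top\mathbf M=\mathbf 0$ and $\mathbf M\mathbf w=\mathbf 0$ for non-zero $\mathbf c$ and $\mathbf w$. The meromorphic functions
\begin{equation*}
f_1(\mu)=\sum_ic_i\kappa(\lambda_i,\mu),\qquad f_2(\lambda)=\sum_j\kappa(\lambda,\mu_j)w_j
\end{equation*}
have poles, so neither is identically zero. Append new real points $\lambda,\mu\in\Omega$ with $f_1(\mu)f_2(\lambda)\ne0$. The new column and row lie outside the column and row spaces of $\mathbf M$, so the rank grows by two. Repeating this step if necessary, we may assume that $\mathbf M$ has corank one.

Its adjugate is then $\gamma\mathbf w\mathbf c^\top$ with $\gamma\ne0$, and appending one more pair gives the determinant $-\gamma f_1(\mu)f_2(\lambda)$. Choose a new real point $x\in\Omega$ with $f_1(x)f_2(x)\ne0$, and take $(\lambda,\mu)=(x,x+\epsilon)$. The enlarged Cauchy determinant is $\epsilon^{-1}\det\mathbf C+O(1)$. By~\eqref{eq:tau}, $\mathcal T=\gamma'\epsilon+O(\epsilon^2)$ with $\gamma'\ne0$. As $\epsilon$ can have either sign, this contradicts~\eqref{eq:nonneg}.
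\end{proof}

We can now count the points at which a system agrees with its hold equivalent.

\begin{theorem}\label{thm:zeros}
Let $H$ be admissible of order $\ell\ge1$. For the ZOH and for the FOH, the function $D_H$ in~\eqref{eq:D} has exactly $\ell$ poles and at most $\ell-1$ zeros in $\Pi$.
\end{theorem}

\begin{proof}
The poles were determined after~\eqref{eq:D}. Suppose that there are at least $\ell$ zeros. Choose a rectangle $\Omega$ as above that contains the poles and at least $\ell$ zeros, with no zero on its boundary. By~\eqref{eq:alias} and the argument principle, $D_H$ still has at least as many zeros as poles in $\Omega$ after each of the following small perturbations.

First perturb the coefficients of $H$ so that its poles are simple. Next, choose a real $x_0\in\Omega$ that is neither a zero nor a pole of $D_H$, and such that $\kappa(x_0,\cdot)$ vanishes at none of the finitely many zeros of $D_H$ in $\Omega$. Add $\epsilon/(s-x_0)$ to $H$. The new zeros in $\Omega$ solve $D_H/\kappa(x_0,\cdot)=-\epsilon$, so they are simple for all but finitely many $\epsilon$. For small real $\epsilon\neq0$, one of them is real, because the perturbed function changes sign on one side of $x_0$.

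We now have an admissible system with $\ell+1$ simple poles $\lambda_i$ whose error function has at least $\ell+1$ distinct zeros, one of them real. The zeros are symmetric about the real axis, so we can select exactly $\ell+1$ of them, $\mu_j$, forming a set closed under conjugation. The residues of the system form a left null vector of $[\kappa(\lambda_i,\mu_j)]$, contrary to Lemma~\ref{lem:complex}.
\end{proof}

The bound is attained. For $\ell$ given real poles, the residues can be chosen to make $D_H$ vanish at any $\ell-1$ other real points. The theorem also shows that the frequency responses of $H$ and $H_\dd$ agree at no more than $(\ell-1)/2$ frequencies strictly between zero and the Nyquist frequency. Next, we apply it to products.

\begin{theorem}\label{thm:product}
Let $H_1$ and $H_2$ be admissible. For the ZOH and for the FOH,
\begin{equation*}
(H_1H_2)_\dd=(H_1)_\dd(H_2)_\dd
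\end{equation*}
holds if and only if $H_1$ or $H_2$ is constant.
\end{theorem}

\begin{proof}
Sufficiency follows from linearity. Let $E=(H_1H_2)_\dd-(H_1)_\dd(H_2)_\dd$, and write $\alpha_1,\alpha_2,\alpha_{12}$ for $\alpha_{H_1},\alpha_{H_2},\alpha_{H_1H_2}$. By~\eqref{eq:D} and $1-\eta=s^\nu\rho$,
\begin{align*}
\frac{E(e^s)}{s^\nu\eta}&=\rho H_1H_2-\eta(\alpha_1H_2+\alpha_2H_1)+\alpha_{12}-s^\nu\eta\,\alpha_1\alpha_2,\\
D_{H_1}D_{H_2}&=\rho^2H_1H_2-\rho\eta(\alpha_1H_2+\alpha_2H_1)+\eta^2\alpha_1\alpha_2 .
\end{align*}
Therefore
\begin{equation}\label{eq:identity}
\frac{\rho\,E(e^s)}{s^\nu\eta}=D_{H_1}D_{H_2}+\rho\,\alpha_{12}-\eta\,\alpha_1\alpha_2 .
\end{equation}
If neither system is constant, Theorem~\ref{thm:zeros} shows that $D_{H_1}D_{H_2}$ has at least two more poles than zeros in $\Pi$. The last two terms of~\eqref{eq:identity} are analytic in $\Pi$. Hence the left side has a pole, and $E\neq0$.
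\end{proof}

Since cancellations are allowed, the theorem covers inversion and feedback. For a non-constant admissible $H$, it gives $(1/H)_\dd\ne1/H_\dd$ whenever $1/H$ is admissible. Applied to $1+H$, it gives $(H/(1+H))_\dd\neq H_\dd/(1+H_\dd)$ whenever $H/(1+H)$ is admissible. Reconstructing the intermediate signal with the other hold does not remove the error either.

\begin{corollary}\label{cor:mixed}
Let $H_1$ and $H_2$ be admissible, with $H_1$ and $sH_2$ non-constant. Then
\begin{equation*}
(H_1H_2)_{\rm foh}\ne(H_1)_{\rm zoh}(H_2)_{\rm foh}\qquad\text{and}\qquad (H_1H_2)_{\rm zoh}\ne(H_1)_{\rm foh}(H_2)_{\rm zoh}.
\end{equation*}
\end{corollary}

\begin{proof}
We have $H_{\rm foh}=(z-1)(H/s)_{\rm zoh}$. The first claim is therefore Theorem~\ref{thm:product} for the ZOH and the pair $(H_1,H_2/s)$. If $H_2$ is strictly proper, the second is Theorem~\ref{thm:product} for the FOH and the pair $(H_1,sH_2)$.

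Otherwise $sH_2=\gamma s+H_3$, with $\gamma\ne0$ and $H_3$ admissible of some order $\ell\geq0$. Equations~\eqref{eq:D} and~\eqref{eq:identity} remain valid for $(H_1,sH_2)$ with $\nu=2$. The function $D_{sH_2}$ has $\ell$ poles in $\Pi$, and it equals $\gamma(1+s-e^s)/s^2$ if $\ell=0$, so it is not identically zero. As $R\to+\infty$, it is the locally uniform limit of the error functions of $\gamma Rs/(R-s)+H_3$, which is admissible of order $\ell+1$. By Theorem~\ref{thm:zeros} and Hurwitz's theorem, it has at most $\ell$ zeros in $\Pi$. Hence $D_{H_1}D_{sH_2}$ has a pole, and~\eqref{eq:identity} completes the proof.
\end{proof}

A non-zero interpolation error could still be uncorrelated with the instrument for every reference. The next lemma rules this out. Its proof adapts the orthogonality argument used in rational interpolation of Markov functions.

\begin{lemma}\label{lem:phase}
Let $V\neq0$ be admissible and asymptotically stable, with relative degree at least two. Then $W=(sV)_\dd/V_\dd$ is not real everywhere on the unit circle.
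\end{lemma}

\begin{proof}
Let $\phi=V/s^\nu$ have the poles $\mu_1,\dots,\mu_\ell$, so that $W=\Z[s\phi]/\Z[\phi]$. The inverse transforms of $\phi$ and $s\phi$ vanish at $t=0$. Hence both $\Z$-transforms have the form $zN(z)/\prod_j(z-e^{\mu_j})$ with $\deg N\le\ell-2$, and $W$ has degree at most $\ell-2$. By~\eqref{eq:alias}, $\Z[s\phi](e^s)-s\Z[\phi](e^s)$ is analytic in $\Pi$. Thus $W(e^s)-s$ vanishes at each pole of $\phi$, to at least the order of that pole.

Suppose that $W$ is real on the unit circle. Then $W(z)=W(1/z)$, so $W(e^s)=N_1(x)/N_0(x)$, where $x=2\cosh s$ and $N_0$, $N_1$ are real polynomials of degree at most $(\ell-2)/2$. Since $W(e^s)$ is even in $s$, the function $W(e^s)-s$ cannot have a double zero at the origin. So $\phi$ has at most a simple pole there. Put $N_2(x)=\prod_j(x-2\cosh\mu_j)$ and
\begin{equation*}
I(s)=\frac{\big(N_1(x)-sN_0(x)\big)N_0(x)}{N_2(x)}\,\frac{dx}{ds}.
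\end{equation*}
The variable $x$ maps the half-strip $\Pi_-=\{s\in\Pi:\Re s<0\}$ conformally onto $\mathbb C\setminus(-\infty,2]$. The zeros of $N_2(x)$ in $\Pi_-$ are cancelled by $N_1-sN_0$. A possible double zero at $s=0$ is cancelled by this factor together with $dx/ds$. Hence $I$ is analytic on the closure of $\Pi_-$. By the degree bounds, $I(s)=O(|s|e^{\Re s})$ as $\Re s\to-\infty$, so its integral along $\partial\Pi_-$ is zero.

By symmetry, this integral is $2\ii$ times the imaginary part of the integral along the upper half of the boundary. There $x$ is real and runs from $2$ to $-\infty$, so the imaginary part is
\begin{equation*}
\int_{-\infty}^2\Im s\;\frac{N_0(x)^2}{N_2(x)}\,dx .
\end{equation*}
This is non-zero, since $\Im s>0$ and $N_2$ has no zero in $(-\infty,2)$. We have reached a contradiction.
\end{proof}

We now return to the estimator.

\begin{theorem}\label{thm:clsrivc}
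Let Assumptions~\ref{A1}--\ref{A5} hold, with a ZOH or FOH reference applied at $r_1$ or at $r_2$.
\begin{enumerate}
\item If $U$ is constant, then $\varepsilon_u=0$ and $\boldsymbol\Psi(\bth^*)=\mathbf0$ for every reference.
\item If $U$ is not constant, then $\mathbb E\{\varepsilon_u^2(t_k)\}>0$ for every reference satisfying the assumptions. Moreover, the spectral measures with $\boldsymbol\Psi(\bth^*)\ne\mathbf0$ form an open and dense subset, in total variation, of those satisfying Assumption~\ref{A3}.
\end{enumerate}
In particular, $\bth^*$ solves~\eqref{eq:limit} for every reference if and only if the hold reconstructs the noise-free plant input exactly for every reference.
\end{theorem}

\begin{proof}
The instrument depends only on $r$. By Assumption~\ref{A2}, the noise does not contribute to~\eqref{eq:limit}. Let $V=U/(A^*)^2$, and normalise $F_r$ to have total mass $\mathbb E\{r^2(t_k)\}$. Then~\eqref{eq:instrument} and~\eqref{eq:E} give
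\begin{equation}\label{eq:spectral}
\boldsymbol\Psi(\bth^*)=\mathbf S(-B^*,A^*)\int\mathbf g(\omega)\,dF_r(\omega),\qquad g_l(\omega)=\Re\Big[(s^lV)_\dd(e^{\ii\omega})\,\overline{E(e^{\ii\omega})}\Big],
\end{equation}
where $\mathbf g=[g_{n+m}\ \dots\ g_0]^\top$. If $U$ is constant, then $E=0$, which proves Statement~1.

Let $U$ be non-constant. Both $G^*$ and $U$ are admissible by Assumption~\ref{A5}, and $G^*$ is non-constant by Assumption~\ref{A1}. Theorem~\ref{thm:product} gives $E\ne0$. The function $E$ is proper, with a denominator of degree at most $n+\deg Q^*$, so it has at most that many zeros. By Assumption~\ref{A3},
\begin{equation*}
\mathbb E\{\varepsilon_u^2(t_k)\}=\int|E(e^{\ii\omega})|^2\,dF_r(\omega)>0 .
\end{equation*}

If $g_0$ and $g_1$ both vanished identically, then $V_\dd/E$ and $(sV)_\dd/E$ would be purely imaginary on the unit circle, and their ratio would be real. Lemma~\ref{lem:phase} excludes this, since $V$ has relative degree at least $2n\ge2$. Being rational in $e^{\ii\omega}$, the vector $\mathbf g$ therefore vanishes at only finitely many frequencies in $(0,\pi)$. Choose any other frequency $\omega_0\in(0,\pi)$. Adding to the reference an independent random-phase sinusoid with frequency $\omega_0$ and power $\epsilon$ adds $\epsilon\,\mathbf g(\omega_0)$ to the integral in~\eqref{eq:spectral}. The result is non-zero for all but at most one $\epsilon$, which proves density. Openness holds because $\mathbf g$ is bounded.

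Finally, a constant $U$ makes the noise-free input a multiple of the held reference. Conversely, exact reconstruction for every reference gives $\varepsilon_u=0$, so $U$ is constant by Statement~2.
\end{proof}

Theorem~\ref{thm:clsrivc} supplies a converse to the closing observation of~\cite{Pan2021} that exact reconstruction of the plant input permits consistency. If the plant input in the regressor is interpolated with the other hold, then Corollary~\ref{cor:mixed} replaces Theorem~\ref{thm:product} in the proof, and Statement~2 holds for constant $U$ as well.

The Nyquist condition cannot be relaxed by any amount.

\begin{proposition}\label{prop:sharp}
For either hold and every $\delta>0$, there is a loop excited at $r_2$ that satisfies Assumption~\ref{A1} and has the following properties. Both $G^*$ and $U$ have order two, the zeros of $A^*Q^*$ lie in $|\Im s|<\pi+\delta$, and $(G^*U)_\dd=G^*_\dd U_\dd$. Under Assumptions~\ref{A2} and~\ref{A4}, $\bth^*$ then solves~\eqref{eq:limit} for every reference.
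\end{proposition}

\begin{proof}
We may take $\delta<\pi$. With $\beta(\lambda)=(e^\lambda-1)/\lambda$, direct calculation gives
\begin{equation}\label{eq:first}
\Big(\frac1{s-\lambda}\Big)_{\dd}=\frac{\beta(\lambda)^\nu}{z-e^\lambda}+(\nu-1)\frac{\beta(\lambda)-1}{\lambda}.
\end{equation}
Formula~\eqref{eq:kernel} holds whenever $e^\lambda\ne e^\mu$, and the substitution $(t,t')\mapsto(1-t',1-t)$ in it shows that $\kappa(\mu,\lambda)=-\kappa(\lambda,\mu)$.

Let $\lambda_\pm=-R\pm\ii\omega$ and $\mu_j=-R+j$ for $j=1,2$. By~\eqref{eq:first}, as $R\to\infty$,
\begin{equation*}
R^{2\nu}e^{-R}\kappa(\lambda_\pm,\mu_j)\to\frac{(-1)^{\nu-1}}{e^j-e^{\pm\ii\omega}},
\end{equation*}
uniformly for $|\omega-\pi|\le\delta$. The determinant of the limiting $2\times2$ matrix is a positive multiple of $\ii\sin\omega$. For finite $R$ the rows are conjugate, so the determinant is purely imaginary. For large $R$ it therefore vanishes at some $\omega\in(\pi-\delta,\pi+\delta)$, while all entries are non-zero. The first row is then a complex multiple of a real vector. Hence there are a left null vector $(c_+,c_-)$ with $c_-=\bar c_+\neq0$ and a real right null vector $(w_1,w_2)$ with non-zero entries. Put
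\begin{equation*}
G^*=\frac{w_1}{s-\mu_1}+\frac{w_2}{s-\mu_2},\qquad U=\frac{c_+}{s-\lambda_+}+\frac{c_-}{s-\lambda_-}.
\end{equation*}
In the partial fraction expansion of $E$, the coefficient of $1/(z-e^{\mu_j})$ is
\begin{equation*}
w_j\beta(\mu_j)^\nu\big(U(\mu_j)-U_\dd(e^{\mu_j})\big)=w_j\beta(\mu_j)^\nu\mu_j^\nu\sum_\pm c_\pm\kappa(\lambda_\pm,\mu_j)=0 .
\end{equation*}
The coefficients of $1/(z-e^{\lambda_\pm})$ vanish in the same way, by the antisymmetry of $\kappa$. Thus $E$ is constant. Both holds preserve the static gain, so $E(1)=0$ and $E=0$.

Scale $c_\pm$ so that $\|G^*U\|_\infty<1$. The controller $C=U/(1-G^*U)$ is then stable and realises $U$ in~\eqref{eq:U}. The zeros of $Q^*$ are among the $\mu_j$ and $\lambda_\pm$.
\end{proof}

The open and dense set of spectra in Theorem~\ref{thm:clsrivc} cannot be replaced by all spectra. Take $G^*=1/(p+1)$, $C=1/(p+1)^4$ and a ZOH reference at $r_1$, and restore the period $h$. For fixed $s$, a stable $H$ satisfies $H_\dd(e^{sh})=H(s)-\frac{sh}2\big(H(s)-H(\infty)\big)+O(h^2)$. Hence $E(e^{sh})=-\frac{sh}2C(s)V(s)+O(h^2)$, and at a fixed angular frequency $\omega>0$,
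\begin{equation*}
(g_1,g_0)=\frac h2\,|V(\ii\omega)|^2\big(-\omega^2\Re C(\ii\omega),\ \omega\Im C(\ii\omega)\big)+O(h^2).
\end{equation*}
The phase of $C(\ii\omega)$ sweeps $(-2\pi,0)$. For small $h$ there are thus four frequencies at which $\mathbf g$ lies in the four open quadrants, and these four vectors positively span $\mathbb R^2$. Adding four independent sinusoids of suitable powers to any reference then gives $\boldsymbol\Psi(\bth^*)=\mathbf0$. A reference tuned to the true plant can therefore decorrelate the interpolation error from the instrument, although by Theorem~\ref{thm:clsrivc} the error itself remains non-zero.

\end{document}
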